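# Zeros in Output Codes: A Tight Trade-off Between Error Correction and Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Allwein, Schapire and Singer bounded the error of an output code in terms of the average loss of its binary classifiers. They observed that the distance of the code, its fraction of zero ("don't care") entries and the difficulty of its binary problems must be traded against one another. We determine this trade-off up to constant factors in the following model: each of $k$ classes is represented by a prototype in $\mathbb R^d$, the prototypes are in general position, and every column must be linearly separable on the prototypes. If at most a fraction $q$ of the entries may be zero, then the best factor converting binary loss into multiclass error, for worst-case prototypes and black-box binary classifiers, is

$$\Theta\left(1+\frac{(1-q)k}{d}+\frac{\log k}{\log(d+1)}\right).$$

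The lower bound holds for every decoder and every margin loss with infimum zero. The upper bound is an existence result, and is attained by ordinary loss-based decoding. In particular, when $k$ is polynomial in $d$, zeros allow a constant factor, whereas codes without zeros can require a factor of order $k/d$.

## 1. Introduction

An output code turns a problem with $k$ classes into a collection of binary problems, one for each column of a coding matrix (Dietterich & Bakiri, 1995). Allwein, Schapire and Singer (2000) allowed the matrix to contain zeros, so that a binary problem can leave some classes out. For a matrix without zeros, of length $\ell$ and distance $\rho$, they proved that the multiclass error is at most $\ell/\rho$ times the normalized average binary loss. We call such a factor the *amplification* of the code. They also gave a version of the bound that depends on the fraction of zeros, and pointed out that a matrix chosen to make the bound small may pose hard binary problems. Their paper closes by suggesting the design of problem-specific codes.

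The difficulty is real. Daniely, Sabato and Shalev-Shwartz (2012) showed that halfspaces in $\mathbb R^d$ do little better than chance on a random split of $k\gg d$ roughly balanced classes. The constant amplification of a random code is then of no use. Error-correcting tournaments (Beygelzimer, Langford, & Ravikumar, 2009) also achieve a constant factor, but they too give no guarantee that their binary problems are easy.

Easy binary problems can be obtained by fitting the code to the data (Crammer & Singer, 2002; Pujol, Radeva, & Vitrià, 2006). For Gaussian class centers in sufficiently high dimension, random hyperplanes work well (Papageorgiou et al., 2026). For arbitrary centers, one can halve the classes recursively by hyperplanes. This gives the amplification $\lceil\log_2k\rceil$ of a balanced tree (see Beygelzimer et al., 2005), which to our knowledge is the best previous guarantee.

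In this paper, we ask how small the amplification can be if every binary problem must be easy. We represent each class by one prototype, assume general position, and call a problem easy if it is linearly separable on the prototypes. Section 2 describes this model and the quantity

$$\kappa(k,d,q)=1+\frac{(1-q)k}{d}+\frac{\ln k}{\ln(d+1)},\tag{1}$$

where $q$ is the permitted fraction of zeros.

In Section 3, we give prototypes on which no separable code and no decoder has amplification below a constant multiple of $\kappa$. As in the analysis of Allwein et al., the binary classifiers are black boxes about which only the loss is known. For classification error, we also show that inseparable columns offer no escape.

Our main result is that $O(\kappa)$ is achievable for every set of prototypes in general position, with $O(\lceil k/d\rceil\log k)$ columns. Thus, when zeros are unrestricted, the tree bound can always be improved by a factor of order $\log d$, until it becomes constant. For $k=d^2$, for instance, the worst-case amplification is of order $d$ without zeros, of order $\log d$ for a balanced tree, and constant for the best ternary code. Section 4 proves the main tool, a limit on the expansion of graphs that have a short isotropic embedding. Section 5 uses it to obtain the codes.

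## 2. Separable Output Codes

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, let $d\ge1$, and write $n=d+1$. Class $r$ has a *prototype* $\xi_r\in\mathbb R^d$, whose *lift* is $\bar\xi_r=(\xi_r,1)\in\mathbb R^n$. The prototypes are in *general position* if any $n$ or fewer of the lifts are linearly independent.

We identify a column of a coding matrix $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$ with the pair $(P,N)$ of its positive and negative classes. The column is *separable* if there is a vector $\mathbf w$ with $\mathbf w\cdot\bar\xi_r>0$ on $P$ and $\mathbf w\cdot\bar\xi_r<0$ on $N$. A matrix is separable if all its columns are. Its binary problems then remain separable when each class is a small enough cluster around its prototype.

A column *splits* two classes if one is in $P$ and the other is in $N$. Let $\sigma$ be the minimum, over pairs of classes, of the number of columns that split the pair. This is the ternary distance advocated by Escalera, Pujol and Radeva (2009). We call $\mathbf M$ *regular* if all rows have the same number $\lambda$ of nonzero entries.

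Following Allwein et al., a *loss* is a function $L:\mathbb R\to[0,\infty)$ with

$$\frac{L(z)+L(-z)}{2}\ge L(0)>0\quad\text{for all }z.\tag{2}$$

Given binary outputs $\mathbf f=(f_1,\dots,f_\ell)$, *loss-based decoding* returns a label $r$ minimizing $\sum_sL(M(r,s)f_s)$. Hamming decoding corresponds to $H(z)=(1-\operatorname{sign}z)/2$. The hinge, exponential, logistic and square losses all satisfy Eq. (2) and have infimum zero, as does $H$.

The error of a decoder depends only on the joint distribution of the label $y$ and the outputs $\mathbf f$. We allow any such distribution, so our statements cover both training and test error. The *restricted average binary loss* is

$$\varepsilon=\frac{\mathrm E\sum_{s:\,M(y,s)\ne0}L(M(y,s)f_s)}{\mathrm E\,|\{s:M(y,s)\ne0\}|}.$$

The next lemma is the argument of Allwein et al. (2000, Theorem 1) with the zeros cancelled. Related refinements were given by Klautau, Jevtić and Orlitsky (2003).

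**Lemma 1** *If $\mathbf M$ is regular and $\sigma\ge1$, then loss-based decoding has error at most*
$$\frac{\lambda}{\sigma}\cdot\frac{\varepsilon}{L(0)}.$$

**Proof:** Let $a_r=\sum_{s:M(r,s)\ne0}L(M(r,s)f_s)$. The zeros contribute equally to every row, so the decoder minimizes $a_r$. If it returns $r\ne y$, then $2a_y\ge a_y+a_r\ge2\sigma L(0)$, by Eq. (2) applied to the columns that split $r$ and $y$. Since $\mathrm E\,a_y=\lambda\varepsilon$, Markov's inequality gives the result. ■

Without zeros, $\lambda/\sigma$ is exactly $\ell/\rho$. The all-pairs code is separable for any distinct prototypes, but has $\lambda/\sigma=k-1$. The rest of the paper shows that the best worst-case value for separable codes is of order $\kappa$.

## 3. A Lower Bound for All Decoders

In this section, the prototypes lie on the moment curve:
$$\xi_r=(r,r^2,\dots,r^d).$$
They are in general position by the Vandermonde determinant. Since $\mathbf w\cdot\bar\xi_r$ is a polynomial in $r$ of degree at most $d$, a separable column changes sign at most $d$ times.

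Intuitively, a dense column distinguishes few neighboring classes relative to the number of classes it involves. A sparse column can be more economical, but only at one scale, and there are about $\log_nk$ scales.

**Theorem 2** *Let $\mathbf M\ne0$ be separable for these prototypes, with at most a fraction $q$ of its entries zero. Let $L$ be a loss with $\inf L=0$, and let $0<\eta\le1$. Then there is a joint distribution of a uniform label and the binary outputs such that $\varepsilon\le\eta L(0)$ and every decoder, randomized or not, has error at least*
$$\frac{1}{112}\min\{1,\ \eta\,\kappa(k,d,q)\}.$$

**Proof:** Let $\bar\lambda\ge(1-q)\ell$ be the average number of nonzero entries in a row. Consider any exchangeable random pair of labels $(y,v)$ with uniform marginals and $\Pr[y\ne v]\ge1/4$. Let $\gamma$ be the expected number of columns that split $y$ and $v$. Put
$$t=\min\{1,\ \eta\bar\lambda/(2\gamma)\},$$
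with $t=1$ if $\gamma=0$, and choose $z_0$ with $L(z_0)\le\eta L(0)/2$.

Using an independent coin, let $B=\{y,v\}$ with probability $t$, and let $B=\{y\}$ otherwise. If column $s$ splits $B$ or vanishes on $B$, set $f_s=0$. Otherwise, set $f_s$ to $z_0$ times the common value of the column's nonzero entries on $B$. Then
$$\varepsilon\le L(z_0)+t\gamma L(0)/\bar\lambda\le\eta L(0).$$
The outputs depend only on $B$, and given $B$ the label is uniform on $B$. So every decoder has error at least $t/8$. It therefore suffices to find a pair with $\bar\lambda/\gamma\ge\kappa/7$.

First, match the labels as $\{1,2\},\{3,4\},\dots$, and let $v$ be the partner of $y$. An unmatched label is its own partner. Then $\Pr[y\ne v]\ge2/3$. Each column splits at most $d$ matched pairs, so $\gamma\le2d\ell/k$. Also $\gamma\le\bar\lambda$. Thus,
$$\bar\lambda/\gamma\ge\max\{1,\ (1-q)k/(2d)\}.\tag{3}$$
This is enough if $k<n$, since the last term of Eq. (1) is then below one.

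Next, suppose $J=\lfloor\log_nk\rfloor\ge1$. Choose $j$ uniformly from $\{1,\dots,J\}$ and divide the labels into consecutive intervals of length $n^j$. Fewer than half of the labels are left over. Let $v$ be uniform in the interval containing $y$, with $v=y$ if $y$ is left over. Then $\Pr[y\ne v]\ge1/4$.

Fix a column with $a\ge1$ nonzero entries, $a_I$ of them in interval $I$. Let $Q_j$ be the sum of $a_I^2/n^j$ over the intervals of length $n^j$ that contain both signs. Since $2|P\cap I||N\cap I|\le a_I^2/2$, the column splits $y$ and $v$ with probability at most $\sum_jQ_j/(2Jk)$. At most $d$ intervals contribute to $Q_j$, so
$$Q_j\le\min\{dn^j,\ a,\ a^2/n^j\}.$$
Let $n^i\le a<n^{i+1}$. Using these three bounds for $j<i$, $j=i$ and $j>i$ respectively gives
$$\sum_jQ_j\le a+a+2a.$$
Summing over columns yields $\gamma\le2\bar\lambda/J$, and hence
$$\bar\lambda/\gamma\ge J/2\ge(\log_nk)/4.\tag{4}$$
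The larger of the bounds in Eqs. (3) and (4) is at least $\kappa/(1+2+4)$. ■

The proof uses only the bound on sign changes. It therefore also applies to classes that are intervals of a line, with columns realizable by a weighted vote of $d$ threshold functions. This is the setting of the synthetic experiment of Allwein et al.

One might hope to do better with inseparable columns and a learner that nearly matches the best halfspace. For classification error, the same bound holds.

**Corollary 3** *For the same prototypes, let $\mathbf M\ne0$ be any coding matrix with at most a fraction $q$ of zeros. Let $g_1,\dots,g_\ell$ be affine functions that vanish at no prototype, and suppose that $\operatorname{sign}g_s(\xi_r)\ne M(r,s)$ on a fraction $e$ of the nonzero entries. For $0<\eta\le1$, there is a joint distribution of a uniform label and the outputs whose restricted average $H$-loss is at most $e+\eta$, and on which every decoder has error at least $\min\{1,\eta\kappa\}/112$.*

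**Proof:** Apply Theorem 2 with $L=H$ to the separable matrix $M'(r,s)=|M(r,s)|\operatorname{sign}g_s(\xi_r)$. Replacing $\mathbf M'$ by $\mathbf M$ changes a fraction $e$ of the nonzero entries, and each change costs at most one. ■

## 4. Analysis of Graphs with Short Isotropic Embeddings

The codes of Section 5 come from linear programming duality, in which an obstruction to a good code is a weighted graph on the classes. We will see that a minimal obstruction has expanding small sets, and also has an isotropic embedding of small total edge length. Here we show that these two properties conflict.

For nonnegative weights $\Gamma_{uv}$ on unordered pairs, let $\Gamma(S,S')$ be the total weight between disjoint sets $S$ and $S'$.

**Theorem 4** *Let $p$ be a strictly positive probability distribution on a finite set $V$. Let $z_v$, $v\in V$, be distinct unit vectors in $\mathbb R^n$, where $n\ge2$, and let $\alpha>0$. Suppose that*

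1. *$\sum_{\{u,v\}}\Gamma_{uv}\|z_u-z_v\|\le1$;*
2. *$\sum_{v\in U}p(v)z_vz_v^\top\preceq I/n$ for some $U\subseteq V$ with $p(U)\ge3/4$;*
3. *$\Gamma(S,V\setminus S)\ge\alpha\,p(S)\ln(1/p(S))$ for all nonempty $S\subseteq V$.*

*Then $\alpha\ln(n/16)\le20$.*

The proof runs a heat flow on the graph. Condition 3 makes heat spread quickly, by the method of Nash in the form used by Goel, Montenegro and Tetali (2006). Conditions 1 and 2 supply many slowly decaying functions. A comparison of this kind underlies the work of Arora, Barak and Steurer (2015) on small-set expansion, and the use of edge lengths in Cheeger's inequality follows Bauer, Keller and Wojciechowski (2015).

The obstacle here is that condition 1 is only an average: a vertex of tiny probability may carry much of the edge length. We handle this by choosing the stationary measure of the flow through an obstacle problem, the one that describes the divisible sandpile (Levine & Peres, 2009).

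We use three standard facts about symmetric matrices (see Carlen, 2010). For $R\succeq0$ of trace one, let $\operatorname{Ent}(R)=-\operatorname{tr}(R\ln R)$.

- The function $\operatorname{Ent}$ is nonnegative and concave.
- The Gibbs inequality states that $\operatorname{Ent}(R)+\operatorname{tr}(RK)\le\ln\operatorname{tr}e^K$.
- The Golden–Thompson inequality states that $\operatorname{tr}e^{K+K'}\le\operatorname{tr}(e^Ke^{K'})$.

**Proof:** Let $\theta_{uv}=\|z_u-z_v\|$ and $W_{uv}=\Gamma_{uv}/\theta_{uv}$. Define
$$\mathcal E(f)=\sum_{\{u,v\}}W_{uv}(f(u)-f(v))^2,\qquad \Delta f(u)=\sum_{v\ne u}W_{uv}(f(u)-f(v)),$$
and let $D(u)=\sum_{v\ne u}\Gamma_{uv}\theta_{uv}$. Condition 1 gives $\sum_uD(u)\le2$. Condition 3 shows that the graph is connected.

*The stationary measure.* Let $\omega$ minimize
$$\tfrac12\mathcal E(\omega)+\sum_u(8p(u)-D(u))\,\omega(u)$$
over nonnegative functions on $V$. A minimizer exists, since adding a constant $a>0$ raises the objective by at least $6a$, and $\mathcal E$ is positive definite modulo constants. The optimality conditions say that
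$$\nu=\Delta\omega+8p-D$$
is nonnegative and vanishes wherever $\omega>0$. Where $\omega=0$, we have $\Delta\omega\le0$. Hence $\nu\le8p$ everywhere. Moreover, $\sum_u\nu(u)\ge6$.

Let $\mu$ be $\nu$ normalized to total mass one, and let $G$ be its support. Then
$$\mu\le\tfrac43p.\tag{5}$$
If $g\ge0$ and $\Delta g\le0$ outside $G$, then, because $\Delta$ is symmetric and $\omega$ vanishes on $G$,
$$\sum Dg=8\sum pg-\sum\nu g+\sum\omega\,\Delta g\le8\sum pg.\tag{6}$$

*A Cheeger inequality.* For $f:G\to\mathbb R$, let $\hat f$ be its harmonic extension, the unique extension to $V$ with $\Delta\hat f=0$ outside $G$. The map $f\mapsto\hat f$ is linear and preserves constants and nonnegativity. Among all extensions of $f$, it minimizes $\mathcal E$.

Let $\varphi=(\hat f-\tau)_+$ for a real number $\tau$, and suppose $s=p(\{\varphi>0\})$ is positive. Since $\varphi^2$ is a convex function of $\hat f$, Eq. (6) applies to it. Integrating condition 3 over the level sets of $\varphi^2$, and then using Cauchy–Schwarz, gives
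$$\begin{aligned}
\alpha\ln(1/s)\sum p\varphi^2&\le\sum_{\{u,v\}}\Gamma_{uv}\,|\varphi(u)^2-\varphi(v)^2|\\
&\le\Big(\mathcal E(\varphi)\cdot2\sum D\varphi^2\Big)^{1/2}\\
&\le4\Big(\mathcal E(\varphi)\sum p\varphi^2\Big)^{1/2}.
\end{aligned}$$
As $\mathcal E(\varphi)\le\mathcal E(\hat f)$, we obtain
$$\mathcal E(\hat f)\ge\frac{\alpha^2}{16}\ln^2(1/s)\sum p\varphi^2.\tag{7}$$

*Heat spreads quickly.* On $L^2(G,\mu)$, define $Af(u)=\Delta\hat f(u)/\mu(u)$. This operator is self-adjoint, annihilates constants, and satisfies $\langle f,Af\rangle_\mu=\mathcal E(\hat f)$. Its off-diagonal entries are nonpositive, since $f\ge0$ and $f(u)=0$ imply $\Delta\hat f(u)\le0$. Thus $e^{-tA}$ preserves nonnegativity, constants and $\mu$-averages.

For $v\in G$ and $t\ge0$, put
$$f_v=e^{-tA}\frac{\mathbf 1_v}{\mu(v)},\qquad Z_v=\sum_{G}\mu f_v^2,\qquad m_v=\sum_Vp\hat f_v.$$
We have $\sum_G\mu f_v=1$. Also $\sum_v\mu(v)f_v$ is the constant function $1$, so $\sum_v\mu(v)m_v=1$.

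Apply Eq. (7) to $f_v$ with $\tau=Z_v/4$. Markov's inequality gives $s\le4m_v/Z_v$. Since $(x-\tau)_+^2\ge x^2-2\tau x$ for $x\ge0$, Eq. (5) gives
$$\sum p\varphi^2\ge\tfrac34(Z_v-2\tau)=\tfrac38Z_v.$$
Using $dZ_v/dt=-2\mathcal E(\hat f_v)$, we conclude that
$$-\frac{d}{dt}\ln Z_v\ge\frac{3\alpha^2}{64}\Big(\ln\frac{Z_v}{4m_v}\Big)_+^2.$$

Let $Y(t)=\sum_v\mu(v)\ln(Z_v/4)$. The function $x\mapsto x_+^2$ is convex and nondecreasing, and $\sum_v\mu(v)\ln m_v\le0$. Averaging therefore gives $-Y'\ge(3\alpha^2/64)Y_+^2$. So $Y$ is nonincreasing, and $(1/Y)'\ge3\alpha^2/64$ while $Y$ is positive. Hence, for all $t>0$,
$$Y(t)\le\frac{64}{3\alpha^2t}.\tag{8}$$

*Heat spreads slowly.* Write operators as matrices in the orthonormal basis $\mathbf 1_v/\sqrt{\mu(v)}$. Then $(e^{-2tA})_{vv}=\mu(v)Z_v$. Let
$$R_{uv}=\sqrt{\mu(u)\mu(v)}\;z_u\cdot z_v\qquad(u,v\in G).$$
This matrix is positive semidefinite with diagonal $\mu$. Let $z^j$ be the $j$th coordinate of the embedding, viewed as a function on $V$. Since harmonic extension minimizes energy,
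$$\operatorname{tr}(RA)=\sum_j\langle z^j|_G,\,A(z^j|_G)\rangle_\mu\le\sum_j\mathcal E(z^j)=\sum_{\{u,v\}}\Gamma_{uv}\theta_{uv}\le1.$$

The nonzero eigenvalues of $R$ are those of $\sum_v\mu(v)z_vz_v^\top$. By Eq. (5) and condition 2, $\mu(U)\ge2/3$ and
$$\frac1{\mu(U)}\sum_{v\in U}\mu(v)z_vz_v^\top\preceq\frac2nI.$$
Concavity now gives $\operatorname{Ent}(R)\ge\frac23\ln(n/2)$.

Let $K$ be the diagonal matrix with entries $-\ln Z_v$. The Gibbs and Golden–Thompson inequalities give
$$\operatorname{Ent}(R)-2t-\sum_v\mu(v)\ln Z_v\le\ln\operatorname{tr}e^{-2tA+K}\le\ln\operatorname{tr}(e^{-2tA}e^K)=0.$$
It follows that
$$Y(t)\ge\tfrac23\ln(n/16)-2t.\tag{9}$$
Taking $t=3/\alpha$ in Eqs. (8) and (9) yields $\alpha\ln(n/16)\le\frac32\left(6+\frac{64}9\right)<20$. ■

## 5. Codes that Meet the Lower Bound

We now prove the main result. To produce isotropic embeddings, we use a theorem of Barthe (1998). Its equal-weight case was also proved by Forster (2002), and Artstein-Avidan, Kaplan and Sharir (2020) give an exposition.

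The statement we need is this. Suppose that any $n$ of finitely many vectors $x_v\in\mathbb R^n$ are linearly independent, and that $0<a_v<1$ with $\sum_va_v=n$. Then there is an invertible matrix $T$ such that the unit vectors $z_v=Tx_v/\|Tx_v\|$ satisfy
$$\sum_va_vz_vz_v^\top=I.\tag{10}$$

**Theorem 5** *There is an absolute constant $C$ with the following property. For any $k$ prototypes in general position in $\mathbb R^d$ and any $q\in[0,1]$, there is a regular separable coding matrix, with at most a fraction $q$ of zeros, such that*
$$\ell\le C\lceil k/d\rceil\ln k\qquad\text{and}\qquad\lambda/\sigma\le C\,\kappa(k,d,q).$$
*Consequently, for every loss satisfying Eq. (2) and every joint distribution of labels and outputs, loss-based decoding with this matrix has error at most $C\kappa(k,d,q)\,\varepsilon/L(0)$.*

**Proof:** Let
$$\Lambda=66+256\,\frac{\ln k}{\ln n},\qquad\Xi=2+580\,\frac kd.$$
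We first seek nonnegative weights on the finitely many separable columns such that:

- each pair of classes is split by columns of total weight at least $1$;
- each class is nonzero in columns of total weight at most $\Lambda$;
- the total weight of all columns is at most $\Xi$.

This program is akin to the classical adversary bound of query complexity (Laplante & Magniez, 2008). The next lemma is its dual. We write $c(S)=\sum_{r\in S}c(r)$.

**Lemma 6** *Let $\Gamma_{uv}\ge0$, $c(r)>0$ and $b>0$. Suppose that every separable column satisfies*
$$\Gamma(P,N)\le c(P\cup N)+b.\tag{11}$$
*Then $\sum_{\{u,v\}}\Gamma_{uv}\le\Lambda\,c(\mathcal Y)+\Xi\,b$.*

**Proof:** We begin with small sets. If $B\subseteq V\subseteq\mathcal Y$ and $|B|\le d$, then
$$\sum_{\{u,v\}\subseteq V,\ \{u,v\}\cap B\ne\emptyset}\Gamma_{uv}\le2(c(V)+b).\tag{12}$$
Indeed, by general position, some $\mathbf w_0$ is orthogonal to the lifts in $B$ and to no other lift. Choose $\mathbf w_1$ so that its inner products with the lifts in $B$ are independent uniform signs. For small $\delta>0$, the column defined on $V$ by $\mathbf w_0+\delta\mathbf w_1$ splits each pair meeting $B$ with probability $1/2$. Taking expectations in Eq. (11) gives Eq. (12).

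For $S\subseteq\mathcal Y$, let $\operatorname{cut}(S)$ be the least total weight between blocks, over all partitions of $S$ into blocks of size at most $d$. Define
$$\beta=\frac{256}{\ln n},\qquad\chi(s)=\int_1^s\frac{dx}{x\max\{x,d\}},$$
and
$$F(S)=64\Big(c(S)+\frac{b|S|}d\Big)+\beta\Big(\sum_{v\in S}c(v)\ln\frac{c(S)}{c(v)}+b|S|\,\chi(|S|)\Big),$$
with $F(\emptyset)=0$. We claim that $\operatorname{cut}(S)\le F(S)$ for all $S$.

Suppose not, and let $V$ be a counterexample of minimum size. Then $|V|>d$. Put $h=\max\{c(V),b\}$. Let $p=c/c(V)$ on $V$ if $c(V)\ge b$, and let $p$ be uniform on $V$ otherwise. By Eq. (11), every separable column supported in $V$ has $\Gamma(P,N)\le2h$.

*Small sets expand.* For a nonempty proper subset $S$ of $V$, minimality gives
$$F(V)<\operatorname{cut}(V)\le\Gamma(S,V\setminus S)+F(S)+F(V\setminus S).$$
Since $|V|>d$, we have $\chi(|V|)-\chi(|S|)\ge|V|^{-1}\ln(|V|/|S|)$. Expanding $F(V)-F(S)-F(V\setminus S)$ and dropping the nonnegative terms that belong to $V\setminus S$, we find that
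$$\begin{aligned}
\Gamma(S,V\setminus S)&\ge\beta\Big(c(S)\ln\frac{c(V)}{c(S)}+b\frac{|S|}{|V|}\ln\frac{|V|}{|S|}\Big)\\
&\ge\beta h\,p(S)\ln\frac1{p(S)}.
\end{aligned}\tag{13}$$

*Heavy classes have little total mass.* Let $B=\{v\in V:p(v)\ge1/(2n)\}$, so that $|B|\le2n\le4d$. Four applications of Eq. (12) show that the pairs in $V$ meeting $B$ have weight at most $16h$. If $B$ is nonempty, we make its elements singleton blocks and use minimality to get
$$F(V)<16h+F(V\setminus B).$$
On the other hand,
$$F(V)-F(V\setminus B)\ge64\big(c(B)+b|B|/d\big)\ge64h\,p(B).$$
Thus $p(B)<1/4$, which also holds if $B$ is empty. In particular, $p(v)<1/4$ for every $v\in V$.

*The case $n<256$.* Sweeping a generic hyperplane across the prototypes gives a separable column $(S,V\setminus S)$ with $1/4\le p(S)\le1/2$. Eq. (13) then implies $\beta h(\ln2)/2\le2h$, so $\beta<6$. This contradicts $\beta>256/\ln256$.

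*The case $n\ge256$.* Let $U=V\setminus B$. The numbers $a_v=np(v)/p(U)$, for $v\in U$, lie in $(0,1)$ and sum to $n$. Take $T$ as in Eq. (10) for the lifts in $U$, and set $z_v=T\bar\xi_v/\|T\bar\xi_v\|$ for all $v\in V$. These vectors are distinct by general position, and they satisfy condition 2 of Theorem 4.

For a standard Gaussian vector $\mathbf g$, the signs of $\mathbf g\cdot z_v$ almost surely form a separable column on $V$, with $\mathbf w=T^\top\mathbf g$. It splits $u$ and $v$ with probability $\arccos(z_u\cdot z_v)/\pi\ge\|z_u-z_v\|/\pi$. Therefore,
$$\sum_{\{u,v\}\subseteq V}\Gamma_{uv}\|z_u-z_v\|\le2\pi h.$$
By Eq. (13), Theorem 4 applies to $\Gamma/(2\pi h)$ with $\alpha=\beta/(2\pi)$. But $\ln(n/16)\ge\frac12\ln n$, so $\alpha\ln(n/16)\ge64/\pi>20$. This contradiction proves the claim.

To finish, note that $\chi(k)\le(1+\ln d)/d\le2(\ln n)/d$, and that entropy on $k$ points is at most $\ln k$. The claim thus gives
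$$\operatorname{cut}(\mathcal Y)\le(64+\beta\ln k)\,c(\mathcal Y)+576\,bk/d.$$
In an optimal partition, repeatedly merge two blocks of size at most $d/2$. This does not increase the cut, and leaves at most $2k/d+1$ blocks. Applying Eq. (12) to each block, with $V=B$, bounds the weight inside the blocks by $2c(\mathcal Y)+2b(2k/d+1)$. Adding the two bounds proves the lemma. ■

We return to the proof of Theorem 5. If the desired column weights did not exist, Farkas' lemma would give nonnegative $\Gamma$, $c$ and $b$ satisfying Eq. (11) with $\sum\Gamma_{uv}>\Lambda c(\mathcal Y)+\Xi b$. Increasing $c$ and $b$ slightly would then contradict Lemma 6. So the weights exist.

We next turn the weights into a matrix. Independently for each column, take a Poisson number of copies, with mean $24\ln k$ times its weight. A Poisson variable of mean $x$ is at most $x/2$ with probability at most $e^{-x/8}$, and at least $2x$ with probability at most $e^{-x/3}$. Let $\lambda_0$ be the largest number of nonzero entries in a row. Except with probability at most $\binom k2k^{-3}+(k+1)k^{-8}<1$, we have
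$$\sigma\ge12\ln k,\qquad\lambda_0\le48\Lambda\ln k,\qquad\ell\le48\,\Xi\ln k.$$
Fix such a matrix.

Finally, choose for each column a separating hyperplane that avoids all the prototypes. Any zero can be replaced by the sign that this hyperplane assigns to the class. This keeps the column separable and does not decrease $\sigma$. Fill in zeros until every row has exactly
$$\lambda=\max\{\lambda_0,\ \lceil(1-q)\ell\rceil\}$$
nonzero entries. The resulting matrix is regular, has at most a fraction $q$ of zeros, and satisfies
$$\lambda/\sigma\le\max\{4\Lambda,\ 4(1-q)\Xi+1\}\le2320\,\kappa(k,d,q).$$
The error bound follows from Lemma 1. ■

To interpret the theorem, suppose that $d<k\le(d+1)^a$ for a constant $a$, and leave the zeros unrestricted. By the proof of Lemma 1, Hamming decoding succeeds whenever fewer than $\sigma/2$ of the $\lambda$ classifiers trained on the true class are wrong, whatever the other classifiers output. The code thus corrects an $\Omega(1/a)$ fraction of errors among these classifiers, although every one of its binary problems is separable.

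Zeros are essential for this. On the moment curve, counting the splits of consecutive classes gives $(k-1)\sigma\le d\ell$, so a separable code without zeros has relative distance at most $d/(k-1)$.

The length in Theorem 5 is also of optimal order in this range. In a regular code with $\sigma\ge1$, the rows define disjoint subcubes of $\{-1,+1\}^\ell$ of measure $2^{-\lambda}$, so $\lambda\ge\log_2k$. If $\lambda/\sigma$ is bounded, the moment curve therefore forces $\ell=\Omega((k/d)\log k)$.

We have not optimized the constants, and the improvement over trees is asymptotic. Nor have we bounded the time needed to find the codes, or the geometric margins of their columns. A natural next step is an efficient construction that also controls these margins.
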